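\documentclass[12pt,oneside]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remarks}{\begin{quote}{\bf Remarks.\quad}\rm\small}{\end{quote}}
\newcommand{\demo}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ww}{\mathcal{W}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\xx}{\mathcal{X}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[The convex hull inequality for matroids]{Talagrand's convex hull inequality for matroids and other log-concave random sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\normalsize
Talagrand's convex hull inequality, with its optimal cost function and a distance that counts only deleted points, holds for every random subset of a finite set whose generating polynomial is log-concave. Among families of sets of equal size, it holds under all product weights exactly for the bases of matroids. For strongly Rayleigh sets, such as random spanning trees, the resulting exponential bound for a maximum of counts is replaced by an exact comparison with Poisson tail probabilities.
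\end{abstract}
\maketitle

\section{Introduction}

Let $E$ be a finite set. For a subset $x$ of $E$, a nonempty family $A$ of subsets of $E$, and a continuous, convex, increasing $\psi$ on $[0,1]$, put
\begin{equation}\label{Fdef}
F_\psi(x,A):=\min_{\nu\in\mathcal P(A)}\sum_{i\in x}\psi\bigl(\nu\{y: i\notin y\}\bigr),
\end{equation}
where $\mathcal P(A)$ consists of the probability measures on $A$. The choice $\psi(\theta)=\theta^2$ gives the square of the convex distance $D(x,A)$. Only the points of $x$ that are missing from $y$ are charged, as in the convex distance for Poisson processes of Reitzner (2013).

Throughout, $X$ is a random subset of $E$, the symbol $\PP$ denotes both probability and expectation, and $N_\lambda$ is a Poisson variable with mean $\lambda$.

Product spaces are a special case. Identify a vector in $\xx^n$, for a finite $\xx$, with its graph in $E=\{1,\dots,n\}\times\xx$. Then \eqref{Fdef} is the functional of Talagrand (1995, Section~4.2). He proved, for vectors with independent coordinates and every $c>0$, that
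\begin{equation}\label{main}
\bigl(\PP\{X\in A\}\bigr)^{1/c}\;\PP\exp\bigl(F_{\psi_c}(X,A)\bigr)\le1,
\end{equation}
where
\begin{equation}\label{psic}
\psi_c(1-\theta):=\frac1c\left(\theta\log\theta-(\theta+c)\log\frac{\theta+c}{1+c}\right).
\end{equation}
(The normalization of $\psi_c$ is that of Pollard (2006). The exponent that goes with it is $1/c$.) Because $\psi_c(\theta)\ge\theta^2/(2+2c)$, the case $c=1$ implies
\begin{equation}\label{quarter}
\PP\{X\in A\}\,\PP\{D(X,A)\ge t\}\le e^{-t^2/4}\qquad\text{for }t\ge0.
\end{equation}

Pollard traced the form of $\psi_c$ to a differential inequality that lets Jensen's inequality drive the induction on $n$. Dembo (1997) and Samson (2007) gave transportation and infimum convolution versions. All these arguments work one independent coordinate at a time. The entropy method is less tied to independence, but the proof of \eqref{quarter} by Boucheron, Lugosi, and Massart (2009) loses in the constant.

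Less has been published about random spanning trees and their relatives. Pemantle and Peres (2014), Garbe and Vondr\'ak (2018), and Cryan, Guo, and Mousa (2021) obtained concentration for Lipschitz functions, at a scale that grows with the size of $X$ or of $E$. Duppala et al.\ (2023) bounded the lower tails of submodular functions. Adamczak and Polaczyk (2021) proved a convex distance inequality for independent Bernoulli variables conditioned on their sum.

The aim of this paper is to find out how much independence \eqref{main} really needs. Call $X$ \emph{log-concave} if its generating polynomial
$$g(z):=\PP\prod\nolimits_{i\in X}z_i$$
has a concave logarithm on $(0,\infty)^E$. For the graph of a vector with independent coordinates, $g$ is a product of linear forms, so the condition holds. It also holds for a random basis, or a random independent set, of any matroid, chosen with probability proportional to a product of positive weights (Anari, Oveis Gharan, and Vinzant 2021; Br\"and\'en and Huh 2020). Two elements of such a random basis can be positively correlated.

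\begin{theorem}\label{hull}
If $X$ is a log-concave random subset of a finite set, then \eqref{main} holds for every $c>0$ and every nonempty family $A$. In particular, so does \eqref{quarter}.
\end{theorem}

Because nothing is lost in the cost function, there is a converse.

\begin{theorem}\label{matroid}
Let $\bb$ be a nonempty family of subsets of $E$, all of the same size, and fix $c>0$. For $z\in(0,\infty)^E$, let $X^z$ take each value $x\in\bb$ with probability proportional to $\prod_{i\in x}z_i$. Then \eqref{main} holds for every $X^z$ and every nonempty $A$ if and only if $\bb$ is the family of bases of a matroid.
\end{theorem}

Many applications concern a maximum of counts,
\begin{equation}\label{Zdef}
Z:=\max\nolimits_{S\in\mathcal S}|X\cap S|,
\end{equation}
over an arbitrary nonempty family $\mathcal S$ of subsets of $E$. The matching number and the maximum degree of a random spanning tree are examples. For such variables the worst case can be found exactly, under a stronger assumption on $X$.

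Call $X$ \emph{strongly Rayleigh} if $g(z)\ne0$ whenever every $z_i$ has positive imaginary part. This subclass of the log-concave sets contains the product spaces, the weighted random spanning trees, and the determinantal processes with Hermitian kernels (Borcea, Br\"and\'en, and Liggett 2009).

For a family $C$ that is increasing (closed under taking supersets), count the pivotal points by
$$h(x):=\#\{i\in x: x\in C,\ x\setminus i\notin C\}.$$

\begin{theorem}\label{exact}
Let $X$ be a strongly Rayleigh random subset of a finite set, let $k\ge1$ be an integer, and let $\lambda>0$.
\begin{enumerate}
\item[(i)] If $C$ is increasing and $\PP\{X\in C\}=\PP\{N_\lambda\ge k\}$, then
$$\PP\bigl(\max(h(X),k)\,\mathbf 1\{h(X)>0\}\bigr)\ge k\,\PP\{N_\lambda=k\}.$$
\item[(ii)] If $Z$ is as in \eqref{Zdef} and $\PP\{Z\ge k\}\le\PP\{N_\lambda\ge k\}$, then
$$\PP\{Z\ge m\}\le\PP\{N_\lambda\ge m\}\qquad\text{for all integers }m\ge k.$$
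\end{enumerate}
Both bounds are the best possible, for every $k$, $m$, and $\lambda$.
\end{theorem}

Part (i) belongs with the inequalities relating edge and vertex boundaries due to Margulis (1974), Talagrand (1993), and Kahn and Park (2019). The closest relative of (ii) is the bound of Boucheron, Lugosi, and Massart (2000), which compares the moment generating function of $Z$ with that of a Poisson variable when the coordinates are independent.

Log-concavity enters Theorem~\ref{hull} only through the next lemma. Write $K(a,b):=a\log(a/b)-a+b$ and, for a positive random variable $Y$,
$$\Ent Y:=\PP K(Y,\PP Y)=\min\nolimits_{b>0}\PP K(Y,b).$$

\begin{lemma}[Entropy lemma]\label{entropy}
If $X$ is log-concave and $f$ is a positive function on the subsets of $E$, then
$$\Ent f(X)\le\PP\sum\nolimits_{i\in X}K\bigl(f(X),f(X\setminus i)\bigr).$$
\end{lemma}

The Lemma is essentially known. For sets of fixed size it is a form of the entropy contraction of Cryan, Guo, and Mousa (2021), and for Poisson processes the inequality is due to Wu (2000). A proof is included in Section~\ref{entproof}. The new step, in Section~\ref{hullproof}, is to get from the Lemma to \eqref{main} with no loss.

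\begin{remarks}
\begin{enumerate}
\item No larger cost can replace $\psi_c$ in \eqref{main}. Include each of many points independently with small probability, so that $|X|$ converges in law to $N_\lambda$. With $A=\{y:|y|\le k\}$, Jensen's inequality gives $F_\psi(x,A)\ge m\psi(1-k/m)$ when $|x|=m\ge k$. The analog of \eqref{main} would therefore force
$$m\psi(1-k/m)\le-\log\PP\{N_\lambda=m\}-c^{-1}\log\PP\{N_\lambda=k\}.$$
Let $m\to\infty$ with $k/m\to\theta$ and $\lambda=m(\theta+c)/(1+c)$. Stirling's formula gives $\psi(1-\theta)\le\psi_c(1-\theta)$.

\item Identify sets with their indicator vectors. If $f$ is convex, coordinatewise increasing, and $1$-Lipschitz for the Euclidean norm on $[0,1]^E$, then $f(x)\le\max_Af+D(x,A)$. Thus, for log-concave $X$ and a median $M$ of $f(X)$,
$$\PP\{|f(X)-M|\ge t\}\le4e^{-t^2/4}.$$

\item The theorems make no assertion about the distance that also charges for the points of $y\setminus x$. Whether Theorem~\ref{exact} extends to all log-concave sets is left open.
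\end{enumerate}
\end{remarks}

\section{Proof of Theorem~\ref{hull}}\label{hullproof}

The plan is to deform a function while the exponent of its norm moves from $-c$ to $1$. That device comes from Bobkov, Gentil, and Ledoux (2001), and Shu (2018) adapted it to graphs. Here the deformation is chosen so that its derivative exactly cancels the bound from the Entropy Lemma.

\demo{A dual formula}
Following Pollard, define
$$G(w):=\min_{0\le\theta\le1}\bigl(\psi_c(1-\theta)+\theta w\bigr)\qquad\text{for }w\ge0,$$
a concave function. By \eqref{psic}, the minimizer solves $\theta(1+c)/(\theta+c)=e^{-cw}$, and substitution gives
\begin{equation}\label{G}
G(w)=\log\frac{1+c}{\theta+c}=\log\left(1+\frac{1-e^{-cw}}{c}\right).
\end{equation}
The minimizer runs through $(0,1]$ as $w$ runs through $[0,\infty)$, and $G(\infty)=\psi_c(1)$. Hence
$$\psi_c(1-\theta)=\sup\nolimits_{w\ge0}\bigl(G(w)-\theta w\bigr)\qquad\text{for }0\le\theta\le1.$$
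Insert this expression into \eqref{Fdef}, with $\theta=\nu\{y:i\in y\}$. The resulting function is linear in $\nu$, which ranges over a compact simplex, and concave in the weights. By the minimax theorem,
\begin{equation}\label{dual}
F_{\psi_c}(x,A)=\sup_w\Bigl(\sum_{i\in x}G(w_i)-\max_{y\in A}\sum_{i\in y}w_i\Bigr),
\end{equation}
where $w$ ranges over the vectors in $[0,\infty)^E$ that vanish outside $x$.

Fix $\epsilon>0$. For each $x\subseteq E$ choose a vector that comes within $\epsilon$ of this supremum. List the finitely many chosen vectors as $w_j=(w_{ji}:i\in E)$, and put
$$a_j:=-\max_{y\in A}\sum_{i\in y}w_{ji},\qquad\kappa_{ji}:=\frac{1-e^{-cw_{ji}}}{c}\in[0,1/c).$$

\demo{The deformation}
For $-c\le r\le1$ and $0\le\kappa<1/c$ define $G_r(\kappa):=r^{-1}\log(1+r\kappa)$, with $G_0(\kappa):=\kappa$. These numbers are nonnegative, and
$$G_{-c}(\kappa_{ji})=w_{ji},\qquad G_1(\kappa_{ji})=G(w_{ji}).$$
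For all $x\subseteq E$ define
$$Y_r(x):=\max_j\Bigl(a_j+\sum_{i\in x}G_r(\kappa_{ji})\Bigr),
\qquad L(r):=\frac1r\log\PP e^{rY_r(X)}.$$
With $L(0):=\PP Y_0(X)$, the function $L$ is continuous on $[-c,1]$.

By the choice of the $a_j$, we have $Y_{-c}\le0$ on $A$. By \eqref{dual}, we have $Y_1\ge F_{\psi_c}(\cdot,A)-\epsilon$ everywhere. Therefore
\begin{equation}\label{ends}
\begin{split}
L(-c)&\le-c^{-1}\log\PP\{X\in A\},\\
L(1)&\ge\log\PP\exp\bigl(F_{\psi_c}(X,A)\bigr)-\epsilon.
\end{split}
\end{equation}
It remains to show that $L$ is nonincreasing.

Each $Y_r(x)$ is a maximum of finitely many smooth functions of $r$. Thus $L$ is locally Lipschitz away from $0$, and for almost every $r$ all the $Y_r(x)$ are differentiable. Fix such an $r\ne0$, write dots for derivatives in $r$, and let $j=j(x)$ be a maximizing index. Then
$$\dot Y_r(x)=\sum\nolimits_{i\in x}\dot G_r(\kappa_{ji}).$$
Moreover, for $i\in x$,
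\begin{equation}\label{incr}
0\le Y_r(x)-Y_r(x\setminus i)\le G_r(\kappa_{ji}).
\end{equation}
The lower bound holds because $Y_r$ is increasing in $x$. The upper bound comes from using the same index $j$ at $x\setminus i$.

The function $\phi(s):=s-1+e^{-s}$ increases as $s$ moves away from $0$ in either direction. The deformation was chosen to satisfy
\begin{equation}\label{ode}
\phi\bigl(rG_r(\kappa)\bigr)=\log(1+r\kappa)-\frac{r\kappa}{1+r\kappa}=-r^2\dot G_r(\kappa).
\end{equation}
Put $f:=\exp(rY_r)$. For either sign of $r$, \eqref{incr} and \eqref{ode} give
$$K\bigl(f(x),f(x\setminus i)\bigr)=f(x)\,\phi\bigl(rY_r(x)-rY_r(x\setminus i)\bigr)\le-r^2f(x)\dot G_r(\kappa_{ji}).$$
Sum over $i\in x$ and apply Lemma~\ref{entropy} to get
$$\Ent f(X)\le-r^2\,\PP\bigl(f(X)\dot Y_r(X)\bigr).$$
On the other hand, differentiation of $L$ gives
$$r^2\dot L(r)\,\PP f(X)=\Ent f(X)+r^2\,\PP\bigl(f(X)\dot Y_r(X)\bigr).$$
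Thus $\dot L\le0$ almost everywhere. Continuity at $0$ then gives $L(1)\le L(-c)$. Combine this with \eqref{ends} and let $\epsilon$ tend to zero.\qed

\section{Proof of the Entropy Lemma}\label{entproof}

The argument combines the entropic independence of Anari et al.\ (2022) with a gradual revelation of the points of $X$, as in Chen and Eldan (2022). Write $H(\cdot\mid\cdot)$ for relative entropy.

First suppose that $\mu$ is the law of a log-concave set, with generating polynomial $g_\mu$, and that $\nu$ is a law with the same support. Let $a_i$ and $b_i$ be the probabilities that the set contains $i$ under $\mu$ and $\nu$. The tangent plane at $(1,\dots,1)$ gives $\log g_\mu(z)\le\sum_ia_i(z_i-1)$. By the variational formula for relative entropy,
$$H(\nu\mid\mu)\ge\sum_ib_i\log z_i-\log g_\mu(z)\ge\sum_i\bigl(b_i\log z_i-a_i(z_i-1)\bigr).$$
Omit the terms with $a_i=b_i=0$ and take $z_i=b_i/a_i$, to get
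\begin{equation}\label{marg}
\sum\nolimits_iK(b_i,a_i)\le H(\nu\mid\mu).
\end{equation}

For $0\le s<1$, form $X_s$ by retaining each point of $X$ independently with probability $s$. Given $X_s=\sigma$, the set $X\setminus\sigma$ has generating polynomial proportional to $(\partial^\sigma g)((1-s)z)$, where $\partial^\sigma:=\prod_{i\in\sigma}\partial/\partial z_i$. This polynomial is log-concave. Indeed, $g$ is affine in each variable, so $\partial g/\partial z_i=\lim_{z_i\to\infty}g/z_i$ is a pointwise limit of log-concave functions of the other variables.

We may assume $\PP f(X)=1$. Let $\QQ$ have density $f(X)$ with respect to $\PP$. Write $p_s$ and $q_s$ for the laws of $X_s$ under $\PP$ and $\QQ$, and put $\ell:=q_s/p_s$ on their common support. Define
$$R(s):=\Ent f(X)-H(q_s\mid p_s).$$
Then $R(0)=\Ent f(X)$. By the chain rule, $R(s)$ is the $q_s$-average of the relative entropy between the two conditional laws of $X$ given $X_s$.

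For $0<s<1$, differentiate the formula
$$p_s(\sigma)=\sum\nolimits_{x\supseteq\sigma}\PP\{X=x\}\,s^{|\sigma|}(1-s)^{|x|-|\sigma|}$$
to get
$$s\,\dot p_s(\sigma)=|\sigma|\,p_s(\sigma)-\sum\nolimits_{i\notin\sigma}p_s(\sigma\cup i).$$
The same equation holds for $q_s$. Summation by parts gives
\begin{align*}
-\dot R(s)&=\sum_\sigma\bigl(\dot q_s(\sigma)\log\ell(\sigma)-\dot p_s(\sigma)\ell(\sigma)\bigr)\\
&=\frac1s\sum_\sigma\sum_{i\notin\sigma}p_s(\sigma\cup i)\,K\bigl(\ell(\sigma\cup i),\ell(\sigma)\bigr),
\end{align*}
where the sums run over sets of positive probability.

Under $\PP$, the conditional probability that a point $i\notin\sigma$ belongs to $X$, given $X_s=\sigma$, equals
$$a_i(\sigma)=\frac{1-s}{s}\,\frac{p_s(\sigma\cup i)}{p_s(\sigma)}.$$
Under $\QQ$ it equals the analogous quantity $b_i(\sigma)$ formed from $q_s$. Use the homogeneity of $K$, then \eqref{marg} for the conditional laws, to deduce that
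$$-(1-s)\dot R(s)=\sum_\sigma q_s(\sigma)\sum_{i\notin\sigma}K\bigl(b_i(\sigma),a_i(\sigma)\bigr)\le R(s).$$
Consequently $R(s)/(1-s)$ is nondecreasing, and $\Ent f(X)\le R(s)/(1-s)$.

Finally, $R(s)$ also equals the $\PP$-average of $\Ent f(X)$ computed conditionally on $X_s$. The representation of $\Ent$ as a minimum gives
\begin{align*}
R(s)&\le\PP K\bigl(f(X),f(X_s)\bigr)\\
&=(1-s)\,\PP\sum\nolimits_{i\in X}K\bigl(f(X),f(X\setminus i)\bigr)+O\bigl((1-s)^2\bigr).
\end{align*}
Divide by $1-s$ and let $s$ increase to $1$.\qed

\section{Proof of Theorem~\ref{matroid}}

If $\bb$ is the family of bases of a matroid, then $\sum_{x\in\bb}\prod_{i\in x}z_i$ is log-concave on the positive orthant (Anari, Oveis Gharan, and Vinzant 2021). Every $X^z$ is then log-concave, and Theorem~\ref{hull} applies.

For the converse, consider the convex hull of the indicator vectors of the sets in $\bb$. By a theorem of Gelfand, Goresky, MacPherson, and Serganova (1987), $\bb$ is the family of bases of a matroid if every edge $[x,y]$ of this polytope has $|x\setminus y|=1$.

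Fix an edge and put $d:=|x\setminus y|\ge1$. Some linear functional, with coefficients $v_i$, attains its maximum over $\bb$ only at $x$ and $y$. Take $z_i=e^{tv_i}$, with one coordinate in $x\setminus y$ multiplied by a further positive constant, and let $t\to\infty$. The law of $X^z$ converges to a law with mass $p$ at $x$ and mass $1-p$ at $y$. The constant can be chosen to produce any $p\in(0,1)$.

For $A=\{y\}$ we have $\exp F_{\psi_c}(x,A)=e^{d\psi_c(1)}=(1+1/c)^d$. In the limit, \eqref{main} becomes
$$1-p+p(1+1/c)^d\le(1-p)^{-1/c}.$$
Comparison of derivatives at $p=0$ gives $(1+1/c)^d\le1+1/c$, so $d=1$.\qed

\section{Proof of Theorem~\ref{exact}}

The proof returns to the pattern of Pollard (2006) and of Bobkov (1997): expose one coordinate, then appeal to concavity. This time the concave function changes as the coordinates are exposed.

Fix $k$. Let $\ww$ be the set of unordered lists $b=(b_1,\dots,b_k)$ of nonnegative numbers with $\prod_jb_j<1$. Write $0$ for the list of zeros. For $\beta\ge0$, let $b\vee\beta$ be the list of the $k$ largest of the numbers $b_1,\dots,b_k,\beta$. The following lemma is proved in Section~\ref{tanproof}.

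\begin{lemma}[Tangent lemma]\label{tangent}
There are concave functions $J_b$ on $(0,1)$, for $b\in\ww$, with the following properties.
\begin{enumerate}
\item[(a)] $J_0(\PP\{N_\lambda\ge k\})=k\,\PP\{N_\lambda=k\}$ for every $\lambda>0$.
\item[(b)] $J_b(u)\le u\bigl(k-\sum_jb_j\bigr)$ and $J_b(u)\le J_0(u)$.
\item[(c)] For each $b\in\ww$ and $v\in(0,1)$ there is an affine function $\ell\ge J_b$ with $\ell(v)=J_b(v)$, such that for each $u\in[v,1)$ some $\beta\ge0$ satisfies $b\vee\beta\in\ww$ and
$$\ell(u)\le J_{b\vee\beta}(u)+\beta(u-v).$$
\end{enumerate}
\end{lemma}

We also need three facts from Borcea, Br\"and\'en, and Liggett (2009). Let $X$ be strongly Rayleigh and let $U$ be an increasing function of sets.
\begin{enumerate}
\item[(R1)] Conditioning on $i\in X$, or on $i\notin X$, preserves the strong Rayleigh property.
\item[(R2)] The covariance between $U(X\setminus i)$ and $\mathbf 1\{i\in X\}$ is at most zero. This is a case of negative association.
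\item[(R3)] The conditional expectation of $U(X)$ given $|X|=j$ is nondecreasing in $j$, over the possible values of $|X|$.
\end{enumerate}

By (R3), the covariance between $U(X)$ and $|X|=\sum_i\mathbf 1\{i\in X\}$ is nonnegative. Unless $X$ is constant, there is therefore a point $i$ with $0<\PP\{i\in X\}<1$ for which
\begin{equation}\label{good}
\begin{split}
u:=\PP\bigl(U(X)\mid i\in X\bigr)&\ge v:=\PP\bigl(U(X)\mid i\notin X\bigr)\\
&\ge\PP\bigl(U(X\setminus i)\mid i\in X\bigr).
\end{split}
\end{equation}
The second inequality is (R2). The choice of a point with nonnegative influence goes back to Feder and Mihail (1992), and Garbe and Vondr\'ak (2018) used an adaptive order of exposure to prove concentration.

\demo{Proof of (i)}
Fix $0<\epsilon<1/2$ and take $U:=\epsilon+(1-2\epsilon)\mathbf 1_C$. Test points for membership in $X$ one at a time, carrying along a list $b\in\ww$ that starts at $0$.

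At a typical stage, write $\PP'$ for the current conditional law. Stop if $X$ is constant under $\PP'$. Otherwise, by (R1), we may choose an $i$ that satisfies \eqref{good} under $\PP'$. Take $\ell$ and $\beta$ from (c), for these $u$ and $v$, and test $i$. Give $i$ the weight $\beta_i:=\beta\,\mathbf 1\{i\in X\}$, and replace $b$ by $b\vee\beta_i$.

Put $p:=\PP'\{i\in X\}$, and write $\PP''$ for the conditional law after the test. Then
\begin{align*}
J_b(\PP'U)&\le p\,\ell(u)+(1-p)\,\ell(v)\\
&\le pJ_{b\vee\beta}(u)+(1-p)J_b(v)+p\beta(u-v)\\
&\le\PP'\Bigl(J_{b\vee\beta_i}(\PP''U)+\beta_i\bigl(U(X)-U(X\setminus i)\bigr)\Bigr),
\end{align*}
the last step by \eqref{good}. The process stops after at most $|E|$ tests. Give weight zero to the untested points, take expectations, and add over the stages, to get
\begin{equation}\label{tele}
J_0(\PP U)\le\PP\Bigl(J_b\bigl(U(X)\bigr)+\sum\nolimits_i\beta_i\bigl(U(X)-U(X\setminus i)\bigr)\Bigr).
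\end{equation}
Now $b$ denotes the final list. It consists of the $k$ largest weights, padded with zeros if necessary.

Only pivotal points contribute to the sum in \eqref{tele}. Use (b) to bound the integrand in three cases.
\begin{itemize}
\item If $X\notin C$, the integrand is at most $k\epsilon$.
\item If $X\in C$ and $h(X)=0$, it is at most $J_0(1-\epsilon)$, which tends to zero with $\epsilon$ by (a).
\item If $h=h(X)>0$, put $\Sigma:=\sum_jb_j$. The smallest entry of $b$ is less than $1$, so every weight outside the list is less than $1$. The pivotal weights therefore sum to at most $\Sigma+(h-k)^+$, and the integrand is at most
$$(1-\epsilon)(k-\Sigma)+(1-2\epsilon)\bigl(\Sigma+(h-k)^+\bigr)\le\max(h,k).$$
\end{itemize}
Let $\epsilon$ tend to zero. By (a), the left side of \eqref{tele} converges to $k\,\PP\{N_\lambda=k\}$.

\demo{Proof of (ii)}
By induction it suffices to treat $m=k+1$. Let $C$ be the increasing family on which $Z\ge k$. There is nothing to prove if $C$ has probability zero. Otherwise $\PP\{X\in C\}=\PP\{N_{\lambda'}\ge k\}$ for some $\lambda'\in(0,\lambda]$.

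Each $x\in C$ contains $k$ points from a single $S\in\mathcal S$, and no other point of $x$ can be pivotal. Thus $h\le k$. Also, $h(X)>0$ forces $Z=k$. Part (i) gives $\PP\{Z=k\}\ge\PP\{N_{\lambda'}=k\}$, whence
$$\PP\{Z\ge k+1\}\le\PP\{N_{\lambda'}\ge k+1\}\le\PP\{N_\lambda\ge k+1\}.$$

\demo{Optimality}
Include each of $n$ points independently, with the probability chosen to make $\PP\{|X|\ge k\}=\PP\{N_\lambda\ge k\}$. Then $|X|$ converges in law to $N_\lambda$ as $n\to\infty$. For $C=\{x:|x|\ge k\}$ and $\mathcal S=\{E\}$, both bounds become equalities in the limit.\qed

\section{Proof of the Tangent Lemma}\label{tanproof}

For $q\ge0$ put $T_0(q):=\PP\{N_q\ge k\}$, so that $T_0'(q)=q^{k-1}e^{-q}/(k-1)!$, and put
$$V_0(q):=\int_0^qT_0=\PP(N_q-k)^+.$$
Write $\partial$ for $d/dq$. For any list $b$ of $k$ nonnegative numbers define
$$V_b:=\prod_{j\le k}(1+b_j\partial)\,V_0,\qquad T_b:=V_b',\qquad m_b:=k-\sum_jb_j,$$
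and let $\tau_b:=\inf\{q\ge0:T_b(q)\ge1\}$, which may be infinite.

Because $V_0(q)\sim q^{k+1}/(k+1)!$ near zero, we have $V_b(0)=0$ and $T_b(0)=\prod_jb_j$. Thus $b\in\ww$ if and only if $\tau_b>0$. For such $b$, we have $T_b(q)\to1$ as $q$ increases to $\tau_b$, even if $\tau_b=\infty$, because $1-T_b$ is a polynomial times $e^{-q}$.

The derivative $T_b'$ also has the form $P(q)e^{-q}$, and $1+\beta\partial$ acts on the polynomial by $P\mapsto(1-\beta)P+\beta P'$. It is classical that this map sends a polynomial with only real zeros to another one, or to the zero polynomial. Hence $T_b'$ is log-concave on every interval where it is positive. If $T_b'>0$ on $[q_0,r)$, it follows that
\begin{equation}\label{hazard}
\frac{T_b(r)-T_b(q)}{T_b'(q)}=\int_0^{r-q}\frac{T_b'(q+s)}{T_b'(q)}\,ds
\quad\text{is nonincreasing on }[q_0,r).
\end{equation}
Here $r=\infty$ is allowed, with $T_b(\infty)=1$.

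\demo{Positivity}
We claim that, for every $b\in\ww$,
\begin{equation}\label{pos}
T_b'>0\text{ on }(0,\tau_b),\qquad\text{and }T_b'(0)>0\text{ if }T_b(0)>0.
\end{equation}
Use induction on the number of nonzero entries. The claim is clear for $b=0$. Suppose it holds for a list $a$ that contains a zero, and let $b$ be obtained by replacing that zero by any $\beta\ge0$. Then $T_a(0)=0$ and $T_b=T_a+\beta T_a'$, so that $\tau_b\le\tau_a$.

At the points $q\in[0,\tau_a)$ where $T_a'(q)>0$, put
$$\rho_a(q):=\bigl(1-T_a(q)\bigr)/T_a'(q).$$
By \eqref{hazard} with $r=\tau_a$, the function $\rho_a$ is nonincreasing. Differentiation gives
\begin{equation}\label{rho}
T_a'+\rho_aT_a''\ge0.
\end{equation}
At each such point $q$,
\begin{equation}\label{equiv}
q<\tau_b\iff\beta<\rho_a(q)\implies T_b'(q)>0.
\end{equation}
The equivalence follows from $1-T_b=(\rho_a-\beta)T_a'$ and the monotonicity of $\rho_a$. (If $T_a'(0)=0$ then $T_b(0)=0$, so the origin causes no trouble.) The implication holds because $T_a'(q)+\beta T_a''(q)$ is affine in $\beta$, positive at $\beta=0$, and nonnegative at $\beta=\rho_a(q)$.

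If $T_b(0)>0$ then $T_a'(0)>0$, so \eqref{equiv} also applies at $q=0$. Claim \eqref{pos} follows.

\demo{Definition of $J_b$}
For $b\in\ww$ and $0<u<1$ define
\begin{equation}\label{Jdef}
J_b(u):=\min_{0\le q<\tau_b}\bigl(u(m_b-q)+V_b(q)\bigr).
\end{equation}
By \eqref{pos}, the minimum is attained at
$$q_b(u):=\min\{q\ge0:T_b(q)\ge u\}.$$
As a minimum of affine functions, $J_b$ is concave. The choice $q=0$ gives the first inequality in (b). Property (a) holds because, for $u=T_0(\lambda)$,
$$J_0(u)=\PP\bigl((N_\lambda-\lambda)\mathbf 1\{N_\lambda\ge k\}\bigr)=\lambda\,\PP\{N_\lambda=k-1\}=k\,\PP\{N_\lambda=k\}.$$

\demo{Discarding a factor}
Suppose $b\in\ww$ and $0\le q<\tau_b$, with $T_b'(q)>0$. Suppose also that $\delta\ge0$ and $u\in(0,1)$ satisfy $T_b(q)\le u\le T_b(q)+\delta T_b'(q)$. Then
\begin{equation}\label{drop}
J_b(u)\ge u(m_b-\delta-q)+(1+\delta\partial)V_b(q).
\end{equation}
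To see why, put $r:=q_b(u)$, so that $r\ge q$ and $T_b(r)=u$. By \eqref{hazard}, we have $u-T_b\le\delta T_b'$ on $[q,r]$. Hence
$$u(m_b-q)+V_b(q)-J_b(u)=\int_q^r(u-T_b)\le\delta\bigl(u-T_b(q)\bigr),$$
which rearranges to \eqref{drop}.

\demo{Proof of the second inequality in (b)}
Let $a$ be obtained from $b$ by replacing a positive entry $\delta$ by zero, and put $q:=q_b(u)$. If $q>0$, then $T_a'(q)>0$ and $T_a(q)\le T_b(q)=u$. If $q=0$, then $T_a(0)=0<u\le T_b(0)=\delta T_a'(0)$. In both cases \eqref{drop} applies to $a$, giving
$$J_a(u)\ge u(m_b-q)+V_b(q)=J_b(u).$$
Repeat until all the entries are zero.

\demo{Proof of (c)}
Put $q:=q_b(v)$ and $\ell(u):=u(m_b-q)+V_b(q)$. By \eqref{Jdef}, we have $\ell\ge J_b$ with equality at $v$. Also $T_b(q)\ge v>0$, so $T_b'(q)>0$ by \eqref{pos}.

If $v\le u\le T_b(q)$, then $q_b(u)=q$ and $\beta=0$ works. Otherwise define $\beta>0$ by
$$T_b(q)+\beta T_b'(q)=u.$$
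Let $d$ be the smallest entry of $b$. Put $\tilde b:=b\vee\beta$, and let $\delta:=\min(\beta,d)$ be the discarded number. We first check that
\begin{equation}\label{admiss}
q<\tau_{\tilde b}\qquad\text{and}\qquad T_{\tilde b}'(q)>0,
\end{equation}
which in particular puts $\tilde b$ in $\ww$.

If $\beta\le d$ then $\tilde b=b$, and \eqref{admiss} holds. Suppose $\beta>d$, and let $a$ be the list $b$ with $d$ replaced by zero. Then $T_a'(q)>0$, by \eqref{pos} if $q>0$, and because $dT_a'(0)=T_b(0)>0$ if $q=0$. For the constant $\rho:=\rho_a(q)$, inequality \eqref{rho} gives
$$T_b(q)+\rho T_b'(q)=\bigl(T_a+\rho T_a'\bigr)(q)+d\bigl(T_a'+\rho T_a''\bigr)(q)\ge1>u.$$
Thus $\beta<\rho$. The list $\tilde b$ comes from $a$ by replacing a zero by $\beta$, so \eqref{admiss} follows from \eqref{equiv}.

The operators commute, so
$$(1+\delta\partial)V_{\tilde b}=(1+\beta\partial)V_b\qquad\text{and}\qquad m_{\tilde b}-\delta=m_b-\beta.$$
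Differentiation of the first identity shows that $T_{\tilde b}(q)+\delta T_{\tilde b}'(q)=u$. Apply \eqref{drop} to $\tilde b$ to conclude that
\begin{align*}
J_{\tilde b}(u)&\ge u(m_b-\beta-q)+V_b(q)+\beta T_b(q)\\
&=\ell(u)-\beta\bigl(u-T_b(q)\bigr)\\
&\ge\ell(u)-\beta(u-v),
\end{align*}
as (c) requires.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}
\newcommand{\rf}{\par\smallskip\hangindent=1.5em\hangafter=1\noindent}

\rf Adamczak, R. and B. Polaczyk (2021). Concentration inequalities for some negatively dependent binary random variables. arXiv:2108.12636.

\rf Anari, N., V. Jain, F. Koehler, H.~T. Pham, and T.-D. Vuong (2022). Entropic independence: optimal mixing of down-up random walks. \emph{Proc. 54th STOC}.

\rf Anari, N., S. Oveis Gharan, and C. Vinzant (2021). Log-concave polynomials, I: entropy and a deterministic approximation algorithm for counting bases of matroids. \emph{Duke Math. J. 170}.

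\rf Bobkov, S.~G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab. 25}.

\rf Bobkov, S.~G., I. Gentil, and M. Ledoux (2001). Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl. 80}.

\rf Borcea, J., P. Br\"and\'en, and T.~M. Liggett (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc. 22}.

\rf Boucheron, S., G. Lugosi, and P. Massart (2000). A sharp concentration inequality with applications. \emph{Random Structures Algorithms 16}.

\rf Boucheron, S., G. Lugosi, and P. Massart (2009). On concentration of self-bounding functions. \emph{Electron. J. Probab. 14}.

\rf Br\"and\'en, P. and J. Huh (2020). Lorentzian polynomials. \emph{Ann. of Math. 192}.

\rf Chen, Y. and R. Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{Proc. 63rd FOCS}.

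\rf Cryan, M., H. Guo, and G. Mousa (2021). Modified log-Sobolev inequalities for strongly log-concave distributions. \emph{Ann. Probab. 49}.

\rf Dembo, A. (1997). Information inequalities and concentration of measure. \emph{Ann. Probab. 25}.

\rf Duppala, S., G.~Z. Li, J. Luque, A. Srinivasan, and R. Valieva (2023). Concentration of submodular functions and read-$k$ families under negative dependence. arXiv:2309.05554.

\rf Feder, T. and M. Mihail (1992). Balanced matroids. \emph{Proc. 24th STOC}.

\rf Garbe, K. and J. Vondr\'ak (2018). Concentration of Lipschitz functions of negatively dependent variables. arXiv:1804.10084.

\rf Gelfand, I.~M., R.~M. Goresky, R.~D. MacPherson, and V.~V. Serganova (1987). Combinatorial geometries, convex polyhedra, and Schubert cells. \emph{Adv. Math. 63}.

\rf Kahn, J. and J. Park (2019). An isoperimetric inequality for the Hamming cube and some consequences. arXiv:1909.04274.

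\rf Margulis, G.~A. (1974). Probabilistic characteristics of graphs with large connectivity. \emph{Problems Inform. Transmission 10}.

\rf Pemantle, R. and Y. Peres (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput. 23}.

\rf Pollard, D. (2006). A note on Talagrand's convex hull concentration inequality. arXiv:math/0611770.

\rf Reitzner, M. (2013). Poisson point processes: large deviation inequalities for the convex distance. \emph{Electron. Commun. Probab. 18}.

\rf Samson, P.-M. (2007). Infimum-convolution description of concentration properties of product probability measures, with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist. 43}.

\rf Shu, Y. (2018). Hamilton--Jacobi equations on graph and applications. \emph{Potential Anal. 48}.

\rf Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geom. Funct. Anal. 3}.

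\rf Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES 81}.

\rf Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields 118}.
\par\endgroup

\end{document}
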